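# Optimal PAC-Bayesian Certificates for the Data-Fidelity Loss in Physics-Informed Machine Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

PAC-Bayes certificates for physics-informed machine learning pay for unbounded losses through an envelope. In existing bounds this cost decays like $1/m$ in the number $m$ of observations, whatever the equation. We determine how fast it can decay once the equation is used. To each constant-coefficient operator $P$ we attach a rational number $\gamma(P)$, the growth exponent of the largest ellipsoid that fits near its characteristic variety. For every such operator in at most four variables, of any order and type, we certify the interior data-fidelity risk with a gradient-envelope term of order $m^{-1-2/\gamma(P)+o(1)}$. We also prove that no valid certificate has a better exponent. The upper bound needs no initial condition, boundary condition or stability estimate, and it extends to Lipschitz semilinear laws. The decay is faster than every power exactly when $P$ is hypoelliptic. For waves in two or more space dimensions under an energy envelope, the rate is beyond the reach of uniform convergence. The main tool is a Bernstein-type inequality for functions with semialgebraic spectrum, in which the volume of the spectrum is replaced by that of its largest inscribed ellipsoid.

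## 1 Introduction

Physics-informed machine learning (PIML) fits a model to observations while penalising the residual of a partial differential equation (PDE). Collocation points for the residual are cheap, whereas observations are often scarce. It is therefore natural to ask how many observations are needed to certify that such a model is accurate.

Nguyen, Habrard and Guedj (2026) gave PAC-Bayes certificates for this setting, based on the input gradient of each loss. Rare large gradients are covered by a tail correction that depends on a prescribed envelope. Their experiments show that this correction is the main source of looseness when observations are few. They leave two questions open: how to sharpen the tail control, and how the physical constraint affects the generalisation of the data-fidelity loss. In their bound the equation does not change the rate for that loss, and the envelope enters at order $1/m$ for every PDE.

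We show that the second question answers the first. A sample of size $m$ can miss a set of measure about $1/m$, and a tail correction pays for the error that may be concealed there. A physical law restricts where error can be concealed. For transport, the error can lie in a thin tube around a trajectory. For waves, curvature of the characteristic variety forces it to spread. For diffusion, it cannot concentrate at small interior scales. We identify the invariant that measures this effect for a general operator.

We make three contributions.

1. We prove a PAC-Bayes bound for the unbounded data-fidelity loss whose envelope term is governed by a geometric exponent $\gamma(P)$. It covers every constant-coefficient operator in up to three space variables and time (Theorem 3.4).
2. We prove a matching lower bound for all certificates, PAC-Bayesian or not (Theorem 3.6). We also show that uniform convergence can be polynomially worse (Proposition 4.2).
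3. We prove the Fourier-analytic inequality behind the upper bound, with no assumption on the curvature or singularities of the spectrum (Theorem 3.2).

## 2 Preliminaries

### 2.1 Physics-informed machine learning

Let $\Omega\subset\mathbb R^d$ be bounded and open, normalised so that $|\Omega|=1$. The $d$ input coordinates may include time. We certify predictions on a non-empty open set $\Omega'$ with $\overline{\Omega'}\subset\Omega$. Functions may be complex-valued.

Let $P$ be a non-constant polynomial with complex coefficients, and write $D=-i\nabla$ and $P^{(\alpha)}=\partial^\alpha P$. We also allow $P=0$, which represents the absence of a law. Consider

$$\mathcal D[u]=P(D)u-\sum_{\alpha\ne0}P^{(\alpha)}(D)\big[f_\alpha(x,u)\big],$$

where each $f_\alpha$ is measurable, is $L$-Lipschitz in $u$, and has $f_\alpha(\cdot,0)\in L^2(\Omega)$. If $P\neq0$, some $P^{(\alpha)}$ is a non-zero constant, so source and reaction terms are included. The viscous Burgers and Korteweg–de Vries equations are also included when all functions take values in a fixed bounded range.

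**Assumption 2.1 (Physical law).** The target $u^\star$ satisfies $\mathcal D[u^\star]=0$ in $\Omega$ in the sense of distributions.

**Assumption 2.2 (Observations).** The sample $S=\{(x_j,y_j)\}_{j=1}^m$ is i.i.d., each $x_j$ is uniform on $\Omega$, and the conditional law of $y_j-u^\star(x_j)$ given $x_j$ is symmetric about zero.

The noise may vanish, and it need not have any moments. For a measurable family of models $(u_\theta)_{\theta\in\Theta}$, put $e_\theta=u_\theta-u^\star$ and

$$\mathcal R_d(\theta)=\int_{\Omega'}|e_\theta|^2,\qquad \widehat{\mathcal R}_d(\theta)=\frac1m\sum_{j=1}^m|u_\theta(x_j)-y_j|^2,\qquad \mathcal R_p(\theta)=\int_\Omega|\mathcal D[u_\theta]|^2 .$$

The physics risk $\mathcal R_p$ is the integral of a known function, so bounding it requires no observations.

Fix an integer $s\ge1$ and $q\in[2,\infty]$. The *envelope* is

$$U(\theta)=\|e_\theta\|_{W^{s,q}(\Omega)}^2,$$

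and any upper bound on it may be substituted in our results. The choice $(s,q)=(1,\infty)$ is a pointwise gradient envelope, placed here on the error rather than on the loss. The choice $(1,2)$ only controls the size and input-gradient energy of the error in mean square.

### 2.2 PAC-Bayes bounds and the tail correction

Let $\pi$ be a prior on $\Theta$ independent of $S$. It may be trained on any amount of physics. Let $\rho_S\ll\pi$ be a data-dependent posterior. Our main bound concerns one draw $\theta\sim\rho_S$, as in Catoni (2007), Blanchard and Fleuret (2007) and Viallard et al. (2024). Its complexity is

$$\kappa=1+\log_+\frac{d\rho_S}{d\pi}(\theta)+\log\frac2\delta .$$

For a loss bounded by $U$, standard fast-rate bounds contain a term of order $U\kappa/m$. We seek the largest exponent $a$ for which this can be replaced by $U(\kappa/m)^a$.

## 3 Optimal PAC-Bayes bounds for the data-fidelity loss

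### 3.1 From the equation to a geometric exponent

Let $d_P(\xi)$ be the distance from $\xi\in\mathbb R^d$ to the characteristic variety $\{\zeta\in\mathbb C^d:P(\zeta)=0\}$. The frequencies that the equation leaves uncontrolled form the set

$$A_{\lambda,t}=\{\xi\in\mathbb R^d:\ |\xi|\le\lambda,\ d_P(\xi)\le t\}.$$

For a bounded set $A$, let $\beta(A)$ be the supremum of the volumes of the ellipsoids contained in $A$.

**Definition 3.1 (Flat dimension).** We set

$$\gamma(P)=\lim_{t\to\infty}\ \lim_{\lambda\to\infty}\frac{\log\beta(A_{\lambda,t})}{\log\lambda},\qquad a(P)=1-\frac2q+\frac{2s}{\gamma(P)},$$

with $a(P)=\infty$ if $\gamma(P)=0$.

By Lemma A.1, the limits exist and $\gamma(P)$ is rational. Curvature lowers $\gamma(P)$, because a thin curved shell contains only small ellipsoids.

### 3.2 An ellipsoid Bernstein inequality

Write $L^2_A$ for the functions in $L^2(\mathbb R^d)$ whose Fourier transform vanishes outside $A$. Bernstein's inequality gives $\|g\|_3^2\le|A|^{1/3}\|g\|_2^2$ on this space. We replace $|A|$ by $\beta(A)$. A semialgebraic set has *complexity at most $n$* if it is a Boolean combination of at most $n$ polynomial inequalities of degree at most $n$.

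**Theorem 3.2 (Ellipsoid Bernstein inequality).** *Let $d\le4$, $n\ge1$ and $0<\varepsilon\le1/3$. Let $A\subset\mathbb R^d$ be a compact semialgebraic set of complexity at most $n$, contained in an ellipsoid $K$. If $b>0$ and $\beta(A)\le b$, then*

$$\|g\|_3^2\le C_{n,\varepsilon}\,\big(|K|/b\big)^{\varepsilon}\,b^{1/3}\,\|g\|_2^2\qquad\text{for all }g\in L^2_A .$$

Testing on a smooth bump whose spectrum is an inscribed ellipsoid shows that $\beta(A)^{1/3}$ cannot be improved. The constant does not depend on the coefficients defining $A$.

The statistical argument uses only the following consequence.

> **Property (B).** There are $p>2$ and $C_0\ge 0$ such that, for every $\gamma'>\gamma(P)$, all $1\le t\le\lambda$ and all $g\in L^2_{A_{\lambda,t}}$,
> $$\|g\|_p\le C_{\gamma'}\,t^{C_0}\lambda^{\gamma'(1/2-1/p)}\|g\|_2 .$$

By Theorem 3.2 and Lemma A.1, **every $P$ in at most four variables has Property (B)**. Section 4 verifies it in all dimensions for several classical equations.

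### 3.3 The generalisation bound

We first bound the risk that can be concealed on a small set.

**Proposition 3.3 (Concealed risk).** *Suppose that Assumption 2.1 and Property (B) hold, and let $0<a<a(P)$. There are $c,C>0$ such that, for every $\theta$, every $\eta\in(0,1]$ and every measurable $E\subset\Omega$ with $|E|\le\eta$,*

$$\int_{\Omega'\cap E}|e_\theta|^2\le C\eta^{c}\Big(\int_{\Omega\setminus E}|e_\theta|^2+\mathcal R_p(\theta)\Big)+C\eta^aU(\theta).$$

The risk outside the set of largest errors can be certified without any tail assumption. Combining these two facts gives our main result.

**Theorem 3.4 (PAC-Bayes bound with a physical tail correction).** *Suppose that Assumptions 2.1 and 2.2 hold. Let $d\le4$ or, more generally, let $P$ have Property (B). For every $0<a<a(P)$ there are $c,C>0$, depending only on $P,L,\Omega,\Omega',s,q,a$, with the following property. For all $m$ and $\delta\in(0,1)$, with probability at least $1-\delta$ over $S$ and $\theta\sim\rho_S$,*

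$$\boxed{\ \mathcal R_d(\theta)\le\widehat{\mathcal R}_d(\theta)+C\Big(\frac\kappa m\Big)^{c}\big(\widehat{\mathcal R}_d(\theta)+\mathcal R_p(\theta)\big)+C\,U(\theta)\Big(\frac\kappa m\Big)^{a}.\ }$$

As $\kappa/m\to0$, the coefficient of the empirical risk tends to one and that of the physics risk tends to zero. The latter would not follow from a stability estimate, which bounds the error by a fixed multiple of the residual.

There is also a version with the usual KL divergence. Write $\mathcal R_d(\rho)$, $U(\rho)$ and so on for posterior averages. Let $V(\rho)=\mathbb E_{\theta,\theta'\sim\rho}\|u_\theta-u_{\theta'}\|^2_{L^2(\Omega')}$ be the posterior spread, which does not involve $u^\star$.

**Corollary 3.5 (Posterior-averaged bound).** *Under the same conditions, with probability at least $1-\delta$ over $S$, simultaneously for all $\rho\ll\pi$,*

$$\mathcal R_d(\rho)\le C\Big[\widehat{\mathcal R}_d(\rho)+\mathcal R_p(\rho)+U(\rho)\Big(\frac{1+\mathrm{KL}(\rho\|\pi)+\log(2/\delta)}{m}\Big)^{a}\Big]+8V(\rho).$$

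### 3.4 Optimality

The exponent cannot be improved, even for a fixed predictor that is exactly right and for nearly noiseless observations.

**Theorem 3.6 (Lower bound for all certificates).** *Let $d$ be arbitrary, $\mathcal D=P(D)$ and $\gamma(P)>0$. Fix $a>a(P)$, $b>0$, $U>0$ and $\delta\le1/4$. Let the noise be independent Gaussian with variance $Um^{-b}$, and consider the predictor $u_\theta=0$. Suppose that a statistic $\Gamma(S)$ satisfies*

$$\mathbb P_{u^\star}\big(\mathcal R_d(\theta)\le\Gamma(S)\big)\ge1-\delta$$

*for every smooth solution with $\|u^\star\|_{W^{s,q}(\Omega)}^2\le U$. Then, for all large $m$, under $u^\star=0$,*

$$\mathbb P_0\big(\Gamma(S)\ge Um^{-a}\big)\ge1/2 .$$

For $b>a$, the empirical risk in this experiment is negligible compared with $Um^{-a}$. Hence, for every linear law with $d\le4$ and $\gamma(P)>0$, the optimal tail correction at bounded complexity is $Um^{-a(P)+o(1)}$. Bounded complexity is the regime of Nguyen et al. (2026), whose benchmark tables report mean KL divergences below one.

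## 4 Examples

Recall that $P$ is *hypoelliptic* if every distributional solution of $P(D)u=0$ is smooth.

**Proposition 4.1 (Values of the flat dimension).** *We have $\gamma(P)=0$ if and only if $P$ is hypoelliptic. Otherwise $\gamma(P)\ge1/2$. The operators below have Property (B), in every dimension shown, with the stated exponents.*

| Operator | $\gamma(P)$ | $a(P)$ for $(s,q)=(1,\infty)$ |
|---|---|---|
| No law, any $d$ | $d$ | $1+2/d$ |
| Convection, $d\ge2$ | $d-1$ | $1+2/(d-1)$ |
| Wave, $d\ge2$ | $d/2$ | $1+4/d$ |
| Airy, $d=2$ | $5/6$ | $17/5$ |
| Schrödinger, $d=2$ | $3/4$ | $11/3$ |
| Hypoelliptic (heat, Laplace, Helmholtz), any $d$ | $0$ | $\infty$ |

In every dimension, therefore, a linear constant-coefficient law admits a tail correction decaying faster than every power of $m$ if and only if it is hypoelliptic. Viscous Burgers on a bounded range inherits the upper bound of the heat equation, and sine-Gordon inherits that of the wave equation.

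The next result shows that these rates do not follow from the size of the solution space.

**Proposition 4.2 (Separation from uniform convergence).** *Let $P$ be the wave operator and $q=2$. For any $m$ points of $\Omega$ and any $U>0$, there is a solution $v$ that vanishes at all of them and satisfies $\|v\|_{W^{s,2}(\Omega)}^2\le U$ and $\|v\|^2_{L^2(\Omega')}\ge cUm^{-2s/(d-1)}$.*

Take three space dimensions and an input-gradient energy envelope. The optimal correction is $m^{-1/2+o(1)}$ without physics. With the wave equation, a bound that is uniform over predictors cannot beat $m^{-2/3}$. Theorem 3.4 gives $m^{-1+o(1)}$.

## 5 Conclusion

A physical law improves certificates for the data-fidelity loss by preventing the error from concentrating. For constant-coefficient laws in physical space-time, the exponent of this improvement is determined by the largest flat piece of the thickened characteristic variety. Appendix B lists the limitations and Appendix C discusses earlier work.

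## A Complete Proofs of Theoretical Results

We write $X\lesssim Y$ for $X\le CY$, where $C$ depends only on the parameters fixed at that point. We write $X\asymp Y$ if also $Y\lesssim X$. A polynomial is *normalised* if its coefficient vector has Euclidean norm one.

### A.1 Auxiliary lemmas

We use the following standard facts (Bochnak, Coste and Roy, 1998).

- First-order definitions and semialgebraic selection preserve bounded complexity.
- A semialgebraic set with empty interior lies in the zero set of a non-zero polynomial, and a semialgebraic function is continuous off such a zero set. The degrees are bounded in terms of the complexity.
- Semialgebraic sets have finite smooth stratifications.
- A positive semialgebraic function of one variable is asymptotic at infinity to a constant times a rational power.

**Lemma A.1 (Growth of inscribed ellipsoids).** *There are a rational $\gamma\in[0,d]$ and constants $t_0,C$ such that $\beta(A_{\lambda,t})\asymp_t\lambda^\gamma$ for $t\ge t_0$ and $\lambda\ge1$. Moreover, $\beta(A_{\lambda,t})\le Ct^C\lambda^\gamma$ for all $t,\lambda\ge1$.*

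*Proof.* The function $B(\lambda,t)=\beta(A_{\lambda,t})$ is semialgebraic, non-decreasing in both variables and $O(\lambda^d)$. It is positive for $\lambda\ge1$ and $t\ge1+d_P(0)$. For such $t$, it follows that $B(\lambda,t)\asymp_t\lambda^{\gamma(t)}$ with $\gamma(t)$ rational.

The function $B$ satisfies a non-trivial polynomial equation $F(\lambda,t,B)=0$, and $F(\cdot,t,\cdot)\ne0$ for large $t$. Two monomials must balance as $\lambda\to\infty$, so $\gamma(t)$ is a ratio of integers bounded by $\deg F$. Since $\gamma(t)$ is monotone, it is eventually a constant $\gamma$. Finally, $\sup_{\lambda\ge1}B(\lambda,t)\lambda^{-\gamma}$ is finite, monotone and semialgebraic in $t$, hence polynomially bounded. ∎

**Lemma A.2 (Generic regularity).** *Let $f_1,\dots,f_J:\mathbb R^k\to\mathbb R$ be semialgebraic of complexity at most $n$. There is a normalised real polynomial $G$, of degree bounded in terms of $n,k,J$, with the following property. For each $\vartheta>0$ there is $r=r(n,k,J,\vartheta)>0$ such that, if $|\xi_0|\le1$ and $|G(\xi_0)|\ge\vartheta$, then every $f_j$ is smooth on $B(\xi_0,r)$ and satisfies*

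$$|f_j|\asymp|f_j(\xi_0)|,\qquad|\partial^\alpha f_j|\lesssim_\alpha|f_j(\xi_0)|$$

*there. The constants depend only on $n,k,J,\vartheta$ and $\alpha$.*

*Proof.* The graph of $f=f_j$ lies in the zero set of a square-free polynomial $F(\xi,y)=\sum_ic_i(\xi)y^i$ of bounded degree. Also, $f$ is continuous off the zero set of some $G_0\ne0$ of bounded degree. Let $G$ be the normalised product, over all $j$, of $G_0$, the non-zero $c_i$, and the discriminant of $F$ in $y$.

If $|G(\xi_0)|\ge\vartheta$, then each normalised factor has modulus $\gtrsim\vartheta$ at $\xi_0$. Its modulus therefore stays within a factor two of that value on a complex ball of some fixed radius $2r$. On this ball the roots of $F$ are distinct holomorphic functions. By continuity, $f$ agrees with one of them at real points.

Suppose that this root is not identically zero. Dividing $F$ by $y$ if necessary, we may assume $c_0\not\equiv0$, so the root never vanishes. At each point, the two largest terms of $\sum_ic_if^i=0$ are comparable. Hence $\log|f|$ takes values in a bounded number of intervals of bounded length. By connectedness its oscillation is bounded. Cauchy's estimates give the derivative bounds. ∎

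We also use the following theorem, which builds on Bourgain and Demeter (2015).

**Lemma A.3 (Decoupling for surfaces; Guth, Maldague and Oh, 2024).** *Let $\varphi\in C^\infty(\mathbb R^2)$ be real, $2\le p\le4$ and $\varepsilon>0$. There is $C$ such that, for each $h\in(0,1/2)$, there is a finite family $\mathcal Q$ of parallelograms with the following properties.*

1. *Each point belongs to at most $C\log(1/h)$ of them.*
2. *On each of them, $\varphi$ is within $Ch$ of an affine function.*
3. *If $\hat g$ is supported in $\{(\xi_1,\xi_2)\in[0,1]^2,\ |\xi_3-\varphi(\xi_1,\xi_2)|\le h\}$, then*
$$\|g\|_p\le Ch^{-\varepsilon}\Big(\sum_{Q\in\mathcal Q}\|g_Q\|_p^2\Big)^{1/2},$$
*where $g_Q$ is the Fourier restriction of $g$ to $Q\times\mathbb R$.*

### A.2 Proof of Theorem 3.2

We may assume $d=4$. Indeed, replace $A$ by $A\times[0,1]^{4-d}$, which does not increase $\beta$, and take the tensor product of $g$ with a fixed function. Write $\mathbb B$ for the closed unit ball of $\mathbb R^4$.

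Steps 1–3 prove the inequality directly on the generic part of $A$. The remaining part lies near a set of dimension at most two. Steps 4 and 5 decouple that part into smaller ellipsoids and conclude by induction.

In Steps 1 and 2, $\varphi$ is a smooth real function on $B(0,r)\subset\mathbb R^3$ with Hessian $H$. Let $\sigma_1\ge\sigma_2\ge\sigma_3$ be the moduli of the eigenvalues of $H(0)$. We assume that

$$|\partial^\alpha\Delta|\lesssim_\alpha\sigma_1\cdots\sigma_j\quad\text{for every $j\times j$ minor $\Delta$ of $H$ and every }\alpha. \tag{1}$$

For $h>0$, put $\ell_i=\min\{1,(h/\sigma_i)^{1/2}\}$ and $\ell=\ell_1\ell_2\ell_3$.

**Step 1: a flat ellipsoid.** Rotate the coordinates so that $H(0)$ is diagonal, with entries in decreasing order of modulus. This preserves (1). Let $\Delta_i$ be the leading principal minors of $H$, with $\Delta_0=1$. By (1), on a smaller ball of fixed radius we have $|\Delta_i|\asymp\sigma_1\cdots\sigma_i$, and the rank of $H$ is constant. Gaussian elimination gives

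$$H=\sum_i\mu_i\,\omega^i\otimes\omega^i,\qquad\omega^i=d\xi_i+\sum_{j>i}L_{ij}\,d\xi_j . \tag{2}$$

If $\sigma_i>0$, then $\mu_i=\Delta_i/\Delta_{i-1}$, and $L_{ij}$ is an $i\times i$ minor divided by $\Delta_i$. If $\sigma_i=0$, we take $\mu_i=L_{ij}=0$. In both cases,

$$|\mu_i|\asymp\sigma_i,\qquad|\partial^\alpha\mu_i|\lesssim_\alpha\sigma_i,\qquad|\partial^\alpha L_{ij}|\lesssim_\alpha1. \tag{3}$$

Let $(e_j)$ be the frame dual to $(\omega^i)$, and put $a^i_{kj}=(\partial_{e_k}\omega^i)(e_j)$. These coefficients are bounded, and they vanish for $j\le i$. Differentiating (2) gives

$$\varphi'''(e_k,e_i,e_j)=\mathbf 1_{i=j}\,\partial_{e_k}\mu_i+\mu_ia^i_{kj}+\mu_ja^j_{ki}.$$

This expression is $O(\sigma_{\min(i,j)})$, and it equals $\mu_ia^i_{kj}$ when $i<j$. Since $\varphi'''$ is symmetric,

$$\sigma_i|a^i_{kj}|\lesssim\sigma_{\min(k,j)}\qquad(k,j>i).$$

We deduce that, for all indices,

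$$|a^i_{kj}|\,\ell_k\ell_j\lesssim\ell_i . \tag{4}$$

Only the case $j>i$ and $\sigma_i>0$ needs checking. If $k\le i$, then $\ell_k\le\ell_i$ and $\ell_j\le1$. If $k>i$, put $l=\min(k,j)$. The left side is then $\lesssim\sigma_l\ell_l/\sigma_i\le\ell_i$, because $\min\{\sigma,\sqrt{h\sigma}\}$ increases with $\sigma$.

For a vector $w$, let $N(\tau)^2=\sum_i\omega^i_{\tau w}(w)^2/\ell_i^2$, where the subscript denotes the base point. By (4), $|N'|\le CN^2$. If $N(0)\le c$ with $c$ small, then $N\le2c$ on $[0,1]$. Since $\sigma_i\ell_i^2\le h$, equation (2) gives $|H_{\tau w}(w,w)|\lesssim c^2h$. Taylor's formula now yields, for a fixed small $c$,

$$|\varphi(w)-\varphi(0)-\nabla\varphi(0)\cdot w|\le h/4\qquad\text{whenever }\sum_iw_i^2/\ell_i^2\le c^2. \tag{5}$$

**Step 2: a matching dispersive estimate.** Let $\chi\ge0$ be a smooth cutoff, equal to one near $0$ and supported in a sufficiently small ball of fixed radius. We claim that

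$$\Big|\int\chi(\xi)e^{i(x\cdot\xi+z\varphi(\xi))}d\xi\Big|\lesssim\prod_i(1+|z|\sigma_i)^{-1/2}\qquad(x\in\mathbb R^3,\ z\in\mathbb R). \tag{6}$$

This is trivial if $|z|\sigma_1\le1$. Otherwise write the phase as $z\sigma_1\Psi$. By (2) and (3), the derivatives of $\Psi$ of order at least two are bounded, and $|\partial_1^2\Psi|\asymp1$.

If $|\partial_1\Psi(0)|$ exceeds a small fixed constant, then $|\partial_1\Psi|$ is bounded below on the support of $\chi$. Three integrations by parts in $\xi_1$ give (6).

Otherwise there is a unique nearby critical point $\xi_1=\xi_1^*(\xi_2,\xi_3)$, with bounded derivatives. Stationary phase with parameters (Hörmander, 1983, §7.7) evaluates the $\xi_1$-integral as

$$(|z|\sigma_1)^{-1/2}\,\chi_1(\xi_2,\xi_3)\,e^{iz\varphi_1(\xi_2,\xi_3)}.$$

Here $\chi_1$ has uniformly bounded derivatives and is supported in the projection of $\operatorname{supp}\chi$. The Hessian of the critical value $\varphi_1$ is the Schur complement $\sum_{i\ge2}\mu_i\omega^i\otimes\omega^i$, evaluated at the critical point. It again satisfies (2) and (3). Repeating the argument in $\xi_2$ and $\xi_3$ proves (6).

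We now follow Tomas (1975) and Strichartz (1977). Fix $C_1$, and let $\psi\ge0$ be a smooth compactly supported function equal to one on $[-C_1,C_1]$. Put

$$M(\xi,\tau)=\chi(\xi)\,\psi\big((\tau-\varphi(\xi))/h\big).$$

In the last variable $z$, the operator $M(D)$ is convolution with $h\check\psi(hz)T_z$, where $T_z=\chi(D)e^{iz\varphi(D)}$. The operators $T_z$ are uniformly bounded on $L^2$. By (6), $\|T_z\|_{1\to\infty}\lesssim\ell\,(1+|hz|^{-3/2})$. Interpolation gives

$$\|T_z\|_{3/2\to3}\lesssim\ell^{1/3}(1+|hz|^{-1/2}).$$

By Minkowski's and Young's inequalities,

$$\|M(D)\|_{3/2\to3}\lesssim\ell^{1/3}\big\|h\check\psi(hz)(1+|hz|^{-1/2})\big\|_{L^{3/2}(dz)}\lesssim(h\ell)^{1/3}.$$

Since $\|M^{1/2}(D)\|_{2\to3}^2=\|M(D)\|_{3/2\to3}$, we obtain, for a fixed $c'>0$,

$$\|g\|_3^2\lesssim(h\ell)^{1/3}\|g\|_2^2\quad\text{if $\hat g$ is supported in }\{|\xi|\le c',\ |\tau-\varphi(\xi)|\le C_1h\}. \tag{7}$$

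**Step 3: the generic part.** Let $A\subset\mathbb B$ be compact and of bounded complexity. Let $\Pi_j:\mathbb R^4\to\mathbb R^3$ delete the $j$th coordinate. We claim that there is a normalised polynomial $G_j$ of bounded degree such that, for every $\vartheta>0$,

$$\|g\|_3^2\le C_\vartheta\,\beta(A)^{1/3}\|g\|_2^2\qquad\text{for }g\in L^2_{A\cap\{|G_j\circ\Pi_j|\ge\vartheta\}}. \tag{8}$$

Take $j=4$. The fibre of $A$ over $\xi\in\mathbb R^3$ has a bounded number of components. List them in increasing order as $[\varphi_k(\xi),\varphi_k(\xi)+w_k(\xi)]$, and put $\varphi_k=w_k=0$ where the $k$th component does not exist. Apply Lemma A.2 to all $\varphi_k$, all $w_k$, and all minors of the Hessians of the $\varphi_k$, extended by zero where undefined. This defines $G_4$.

Consider a point $\xi_0$ of the unit ball with $|G_4(\xi_0)|\ge\vartheta$. On a ball around it, each $\varphi_k$ satisfies (1). Moreover, either $w_k\equiv0$ there, in which case the $k$th band has measure zero, or $h\le w_k\le C_1h$ for some $h>0$.

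In the second case, let $l$ be the affine tangent function of $\varphi_k$ at $\xi_0$. Over the ellipsoid in (5), the band contains the convex set $\{|\tau-l(\xi)-h/2|\le h/4\}$. Hence $h\ell\lesssim\beta(A)$. By (7), the inequality in (8) holds for spectrum in this band over $B(\xi_0,c')$. Boundedly many such bands cover the set in (8) up to a null set. Splitting $g$ accordingly proves (8).

**Step 4: sets of dimension at most two.** Fix $\varepsilon$. Call a compact set $Z\subset\mathbb R^4$ *divisible* if the following holds for every $\nu>0$. There are a bounded open set $W\supset Z$ and finitely many bounded measurable functions $\psi_i$, each supported in an ellipsoid $K_i$, such that

$$|K_i|\le\nu,\qquad\sum_i|K_i|^\varepsilon|\psi_i|^2\le\nu,\qquad\|g\|_3^2\le\sum_i\|\psi_i(D)g\|_3^2\quad(g\in L^2_W). \tag{9}$$

Divisibility passes to compact subsets and to invertible affine images.

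Two systems satisfying (9) with $\nu/2$, on $W_1$ and $W_2$, combine into one satisfying (9) with $\nu$ on $W_1\cup W_2$. To see this, split the spectrum into $W_1$ and $W_2\setminus W_1$. Then multiply the two families of multipliers by $\sqrt2\,\mathbf 1_{W_1}$ and $\sqrt2\,\mathbf 1_{W_2\setminus W_1}$ respectively. In particular, finite unions of divisible sets are divisible.

Next, every point of a smooth submanifold of dimension at most two has a divisible compact relative neighbourhood. After an affine change of variables, such a neighbourhood lies in

$$W=\{(\xi_1,\xi_2)\in(0,1)^2,\ |\xi_3-\varphi(\xi_1,\xi_2)|<h,\ |\xi_4|<1\}$$

for a fixed smooth $\varphi$ and every $h>0$. Apply Lemma A.3, with $p=3$ and loss $\varepsilon/4$, for each fixed $x_4$. Then integrate in $x_4$ using Minkowski's inequality. This gives the last inequality in (9) with $\psi_Q=Ch^{-\varepsilon/4}\mathbf 1_{W\cap(Q\times\mathbb R^2)}$. Each support is a bounded subset of a slab of thickness $O(h)$, so it lies in an ellipsoid of volume $O(h)$. The middle sum in (9) is $O(h^{\varepsilon/2}\log(1/h))$. Thus (9) holds for small $h$.

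It follows that *every compact semialgebraic set $Z$ of dimension at most two is divisible*. We use induction on the dimension, starting from the empty set. There is a compact semialgebraic $Z_0\subset Z$ of smaller dimension such that $Z\setminus Z_0$ is a smooth manifold. Choose a system for $Z_0$ with $\nu/2$, on a neighbourhood $W_0$. The compact set $Z\setminus W_0$ is covered by finitely many divisible patches, so it also has a system with $\nu/2$. Combine the two systems.

**Step 5: compactness and induction on volume.** Consider quadruples $(G_1,\dots,G_4)$ of normalised real polynomials on $\mathbb R^3$, with the degree bound from Step 3 for complexity $n+2$. They form a compact set. For each quadruple,

$$Z=\{\xi\in\mathbb B:\ G_j(\Pi_j\xi)=0\text{ for }j=1,\dots,4\}$$

has dimension at most two. Otherwise $Z$ would contain a smooth hypersurface patch. Some $\Pi_j$ would be a local diffeomorphism on that patch, forcing $G_j=0$.

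Choose a system (9) for $Z$ with $\nu=1/10$. For all nearby quadruples and all small $\vartheta$, its open set $W$ contains

$$\{\xi\in\mathbb B:\ |G_j(\Pi_j\xi)|<\vartheta\text{ for all }j\}. \tag{10}$$

By compactness, there is a single $\vartheta=\vartheta(n,\varepsilon)>0$ such that every quadruple has a system with $\nu=1/10$ whose open set contains (10).

Now fix $A$ and $b$ as in the theorem. For any ellipsoid $K$, let $\Phi(K)$ be the best constant in $\|g\|_3^2\le\Phi(K)\|g\|_2^2$ on $L^2_{A\cap K}$. We prove that

$$\Phi(K)\le C_*\,b^{1/3}(|K|/b)^\varepsilon,\qquad C_*=\max\{1,10C_\vartheta\}. \tag{11}$$

For $|K|\le b$, this follows from Bernstein's inequality $\Phi(K)\le|K|^{1/3}$.

Let $|K|>b$, and assume (11) for all ellipsoids of volume at most $|K|/10$. Both sides of (11) scale in the same way under affine maps, so we may take $K=\mathbb B$, noting that $|\mathbb B|>1$. Apply Step 3 to $A\cap\mathbb B$. Split $g=g_0+g_1+\dots+g_4$ with disjoint spectra, where $g_j$ satisfies (8) for $j\ge1$ and $g_0$ has spectrum in (10).

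Each $\psi_i(D)g_0$ belongs to $L^2_{A\cap K_i}$, with the original set $A$, so the complexity does not grow. The induction hypothesis, Plancherel's theorem and (9) give

$$\|g_0\|_3^2\le C_*b^{1/3-\varepsilon}\sum_i|K_i|^\varepsilon\|\psi_i(D)g_0\|_2^2\le\tfrac1{10}C_*b^{1/3}(|\mathbb B|/b)^\varepsilon\|g_0\|_2^2 .$$

By (8), each $g_j$ with $j\ge1$ obeys the same final bound. Since $\|g\|_3^2\le5\sum_j\|g_j\|_3^2$ and $\sum_j\|g_j\|_2^2=\|g\|_2^2$, we obtain (11). ∎

### A.3 Proof of Proposition 3.3

Write $e=e_\theta$, $U=U(\theta)$ and $r=\mathcal D[u_\theta]$. We may assume $U<\infty$ and $r\in L^2(\Omega)$. Subtracting the equations for $u_\theta$ and $u^\star$ gives

$$P(D)e=r+\sum_{\alpha\ne0}P^{(\alpha)}(D)F_\alpha\ \text{ in }\Omega,\qquad|F_\alpha|\le L|e|. \tag{12}$$

**Step 1: parameters.** Choose $\gamma(P)<\gamma'<\gamma''$ with $1-2/q+2s/\gamma''\ge a$. Put $\lambda=\eta^{-1/\gamma''}$ and $t=\eta^{-c}$. For a small fixed $c>0$, we have $1\le t\le\lambda$, and Hölder's inequality with Property (B) gives

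$$\|g\|_{L^2(E)}\le\eta^{1/2-1/p}\|g\|_p\lesssim\eta^c\|g\|_2\qquad(g\in L^2_{A_{\lambda,t}}). \tag{13}$$

Let $J=\lceil a/(2c)\rceil$. Fix open sets $\Omega'=\Omega_0\Subset\Omega_1\Subset\dots\Subset\Omega_J\Subset\Omega$. For $j<J$, fix $\chi_j\in C_c^\infty(\Omega_{j+1})$ with values in $[0,1]$ and equal to one near $\overline{\Omega_j}$. Put

$$X_j=\|e\|_{L^2(\Omega_j\cap E)},\qquad T=\|e\|_{L^2(\Omega\setminus E)}.$$

**Step 2: frequency decomposition.** Let $\phi_\lambda=\phi(\cdot/\lambda)$, where $\phi$ is smooth, takes values in $[0,1]$, is supported in the unit ball and equals one near $0$. Let $\varsigma$ be the indicator of $\{d_P\ge t/2\}$ convolved with a probability mollifier of radius $t/4$. Since $d_P$ is $1$-Lipschitz, $\varsigma=0$ where $d_P<t/4$ and $\varsigma=1$ where $d_P\ge t$. Decompose $\chi_je$ using

$$1=(1-\phi_\lambda)+\phi_\lambda(1-\varsigma)+\psi,\qquad\psi=\phi_\lambda\varsigma .$$

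The first piece has $L^q$ norm $\lesssim\lambda^{-s}\sqrt U$. Its $L^2(E)$ norm is therefore $\lesssim\eta^{1/2-1/q}\lambda^{-s}\sqrt U\le\eta^{a/2}\sqrt U$.

The second piece has spectrum in $A_{\lambda,t}$. By (13), its $L^2(E)$ norm is $\lesssim\eta^c(X_{j+1}+T)$.

**Step 3: frequencies controlled by the equation.** If $P=0$, then $\psi=0$. Otherwise let $n=\deg P$. Factoring $P$ along complex lines shows that $|P(\xi+\zeta)|\le2^n|P(\xi)|$ for $|\zeta|\le d_P(\xi)$. Cauchy's estimates then give

$$|P^{(\alpha)}(\xi)/P(\xi)|\lesssim d_P(\xi)^{-|\alpha|},\qquad|1/P(\xi)|\lesssim d_P(\xi)^{-n}.$$

Consequently the multipliers $m_0=\psi/P$ and $m_\alpha=\psi P^{(\alpha)}/P$, for $\alpha\neq0$, are $O(t^{-1})$. Also $|\partial^\nu m_0|\lesssim_\nu t^{-|\nu|}$, and $m_0$ is supported in $\{|\xi|\le\lambda\}$. Integration by parts gives

$$|\partial^\nu\check m_0(x)|\lesssim_{\nu,k}\lambda^{d+|\nu|}(t|x|)^{-k}\qquad\text{for every }k. \tag{14}$$

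By (12),

$$P(D)(\chi_je)=\chi_jr+\sum_{\alpha\neq0}P^{(\alpha)}(D)(\chi_jF_\alpha)+G .$$

The commutator $G$ is a finite sum of derivatives, of order less than $n$, of functions with $L^2$ norm $\lesssim\sqrt U$. These functions are supported in $\operatorname{supp}\nabla\chi_j$, at a fixed positive distance from $\Omega_j$. Apply $m_0(D)$, using Plancherel's theorem for the first two terms and (14) for $G$. This gives

$$\|\psi(D)(\chi_je)\|_{L^2(\Omega_j)}\lesssim_k t^{-1}\big(\|r\|_2+X_{j+1}+T\big)+\lambda^{d+n}t^{-k}\sqrt U .$$

Fix $k$ large enough that $\lambda^{d+n}t^{-k}\le\eta^{a/2}$.

**Step 4: iteration.** Adding the three pieces gives

$$X_j\lesssim\eta^c\big(X_{j+1}+T+\|r\|_2\big)+\eta^{a/2}\sqrt U\qquad(0\le j<J).$$

Since $X_J\lesssim\sqrt U$ and $cJ\ge a/2$, iteration yields $X_0\lesssim\eta^c(T+\|r\|_2)+\eta^{a/2}\sqrt U$. Squaring proves the proposition. ∎

### A.4 Proof of Theorem 3.4 and Corollary 3.5

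**Step 1: certifying a trimmed risk.** Fix $\theta$ and $\eta\in(0,1)$. Let $\tau$ be the smallest number such that $E=\{|e_\theta|>\tau\}$ has measure at most $\eta$. Then $|\{|e_\theta|\ge\tau\}|\ge\eta$. Put $T_\eta(\theta)=\int_{\Omega\setminus E}|e_\theta|^2$. We claim that, for $b\in(0,1)$,

$$\mathbb P\big(\widehat{\mathcal R}_d(\theta)<(1-b)T_\eta(\theta)\big)\le\exp(-b^2\eta m/8). \tag{15}$$

This is trivial if $\tau=0$. Otherwise, for all complex $e$ and $w$,

$$\tfrac12\sum_\pm\min\{|e\pm w|^2,4\tau^2\}\ge\min\{|e|^2,\tau^2\}.$$

Indeed, the left side equals $|e|^2+|w|^2$ if neither term is clipped, and it is at least $2\tau^2$ otherwise. By symmetry of the noise, the i.i.d. variables

$$Y_j=\min\{|u_\theta(x_j)-y_j|^2/(4\tau^2),\,1\}\in[0,1]$$

have mean at least $\max\{T_\eta(\theta)/(4\tau^2),\ \eta/4\}$. The multiplicative Chernoff bound for their lower tail gives (15).

**Step 2: a bound for each hypothesis.** Choose $a'\in(a,a(P))$ and $\iota\in(0,1/2)$ with $(1-2\iota)a'\ge a$. For integers $k\ge1$, put

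$$b_k=\tfrac12(k/m)^\iota,\qquad\eta_k=64(k/m)^{1-2\iota}.$$

If $\eta_k<1$, then $b_k\le1/2$, and the event in (15) with $(b,\eta)=(b_k,\eta_k)$ has probability at most $e^{-2k}$. Let $k(\theta,S)$ be the largest such $k$ for which this event occurs, or zero if there is none. Then

$$\mathbb E_S\,e^{k(\theta,S)}\le1+\sum_{k\ge1}e^{-k}\le2. \tag{16}$$

Put $k'=k(\theta,S)+1$. If $\eta_{k'}<1$, then $T_{\eta_{k'}}(\theta)\le(1+2b_{k'})\widehat{\mathcal R}_d(\theta)$. Proposition 3.3 with exponent $a'$ therefore gives, for some $c>0$,

$$\mathcal R_d(\theta)\le\widehat{\mathcal R}_d(\theta)+C(k'/m)^c\big(\widehat{\mathcal R}_d(\theta)+\mathcal R_p(\theta)\big)+CU(\theta)(k'/m)^a. \tag{17}$$

If $\eta_{k'}\ge1$, then $k'/m$ is bounded below, and (17) follows from $\mathcal R_d(\theta)\lesssim U(\theta)$. Thus (17) holds for all $\theta$ and $S$.

**Step 3: change of measure.** By (16),

$$\mathbb E_S\,\mathbb E_{\theta\sim\rho_S}\Big[e^{k(\theta,S)}\Big/\frac{d\rho_S}{d\pi}(\theta)\Big]\le\mathbb E_{\theta\sim\pi}\,\mathbb E_S\,e^{k(\theta,S)}\le2 .$$

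Markov's inequality gives $k'\le\kappa$ with probability at least $1-\delta$. Substituting into (17) proves Theorem 3.4.

**Step 4: posterior averages.** With probability at least $1-\delta$, we have $\mathbb E_\pi e^{k(\theta,S)}\le2/\delta$. On this event, the Donsker–Varadhan inequality gives, for every $\rho$,

$$\mathbb E_\rho k'\le\kappa_\rho:=1+\mathrm{KL}(\rho\|\pi)+\log(2/\delta).$$

The corollary is trivial if $\kappa_\rho>m$ or if its right side is infinite. Otherwise consider the three non-negative functions of $\theta$

$$k',\qquad\widehat{\mathcal R}_d(\theta)+\mathcal R_p(\theta)+U(\theta)(\kappa_\rho/m)^a,\qquad\mathbb E_{\theta'\sim\rho}\|u_\theta-u_{\theta'}\|_{L^2(\Omega')}^2 .$$

By Markov's inequality, there is a $\theta$ at which each is at most four times its $\rho$-mean. For this $\theta$, the triangle inequality gives $\mathcal R_d(\rho)\le2\mathcal R_d(\theta)+8V(\rho)$. Applying (17) finishes the proof. ∎

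### A.5 Proof of Theorem 3.6

**Step 1: an exact concentrated solution.** Translate so that $0\in\Omega'$, and write $\gamma=\gamma(P)$. By Lemma A.1, $A_{\lambda,t_0}$ contains an ellipsoid of volume $\asymp\lambda^\gamma$. Increase to length one any of its semi-axes that is shorter than one. The result is an ellipsoid

$$\{\xi_0+My:|y|\le1\}\subset A_{\lambda+1,t_0+1},\qquad|\det M|\asymp\lambda^\gamma,\quad\|M\|\lesssim\lambda,\quad\|M^{-1}\|\le1.$$

By semialgebraic selection, there is a complex vector function $w$ of bounded complexity, with $|w|\le t_0+1$, such that $\zeta(y)=\xi_0+My+w(y)$ satisfies $P(\zeta(y))=0$ for $|y|\le1$. Extend $w$ by zero, and apply Lemma A.2 to the real and imaginary parts of its components.

A normalised polynomial of bounded degree has modulus bounded below at some point of $B(0,1/2)$. Hence $w$ is smooth, with bounded derivatives, on a ball of fixed radius inside the unit ball. These bounds are uniform in $\lambda$. Let $\chi\ge0$ be a translate of a fixed bump of integral one, supported in that ball, and put

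$$v(x)=\int\chi(y)e^{ix\cdot\zeta(y)}dy=e^{ix\cdot\xi_0}\int\chi(y)e^{ix\cdot w(y)}e^{i(M^\top x)\cdot y}dy .$$

Then $P(D)v=0$ exactly. Integration by parts in $y$ gives, for $x\in\Omega$ and every $N$,

$$|\partial^\nu v(x)|\lesssim_{\nu,N}\lambda^{|\nu|}(1+|M^\top x|)^{-N}.$$

For a small fixed $c$, the set $\{|M^\top x|\le c\}$ lies in $B(0,c)\subset\Omega'$, and $|v|\ge1/2$ on it. Therefore

$$\|v\|_{L^2(\Omega')}^2\gtrsim\lambda^{-\gamma},\qquad\|v\|^2_{W^{s,q}(\Omega)}\lesssim\lambda^{2s-2\gamma/q}.$$

Put $u^\star=c_1\sqrt U\lambda^{-s+\gamma/q}v$ with $c_1$ small. This solution has envelope at most $U$, and

$$\|u^\star\|^2_{L^2(\Omega')}\gtrsim U\lambda^{-\gamma a(P)}.$$

If the equation has real coefficients, the real or the imaginary part of $u^\star$ has the same properties.

**Step 2: indistinguishability.** For small $\varepsilon>0$, let $E=\{|M^\top x|\le\lambda^\varepsilon\}$, so that $|E|\lesssim\lambda^{d\varepsilon-\gamma}$. Choose $\lambda\asymp m^{1/(\gamma-d\varepsilon)}$ with $m|E|\le1/8$. If $\varepsilon$ is small enough, then $\|u^\star\|^2_{L^2(\Omega')}\ge Um^{-a}$ for large $m$.

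Outside $E$, the ratio $|u^\star|/\sqrt U$ decays faster than every power of $m$. Let $\sigma^2=Um^{-b}$. For large $m$, the total variation distance between the laws of $S$ under $u^\star$ and under $0$ is at most

$$m\Big(|E|+\sup_{\Omega\setminus E}|u^\star|/\sigma\Big)\le1/4 .$$

Validity at $u^\star$ now gives $\mathbb P_0(\Gamma\ge Um^{-a})\ge1-\delta-1/4\ge1/2$. ∎

### A.6 Proofs of Propositions 4.1 and 4.2

**Hypoelliptic operators.** By Hörmander (1983, §11.1), $P$ is hypoelliptic if and only if $d_P(\xi)\to\infty$ as $|\xi|\to\infty$. In that case $d_P(\xi)\ge c|\xi|^c$ for large $|\xi|$. Then $A_{\lambda,t}\subset B(0,Ct^C)$, so $\gamma(P)=0$, and Property (B) follows from Bernstein's inequality.

If $P$ is not hypoelliptic, some set $\{d_P\le t\}$ is unbounded. It then contains a semialgebraic curve $\xi(r)$ with $|\xi(r)|=r$ for large $r$. Its Puiseux expansion gives $|\xi''(r)|\lesssim1/r$. An arc of length $\sqrt r$ thus stays within a bounded distance of a segment of comparable length. It follows that $\beta(A_{2r,t+C})\gtrsim\sqrt r$, and so $\gamma(P)\ge1/2$.

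**No law and convection.** Here $A_{\lambda,t}$ is a ball, or its intersection with a central slab of width $2t$. The exponents are $d$ and $d-1$, and Bernstein's inequality gives Property (B).

**Waves.** For $P=\tau^2-|\xi|^2$ with $\xi\in\mathbb R^{d-1}$, the set $A_{\lambda,t}$ lies in $\{\big||\tau|-|\xi|\big|\le Ct\}$. It contains a box of dimensions comparable to $\lambda\times\lambda^{1/2}\times\dots\times\lambda^{1/2}\times1$, so $\gamma(P)\ge d/2$. For $d=2$, its area is $O(t\lambda)$, which gives both equality and Property (B).

For $d\ge3$, Strichartz (1977) proved that

$$\|e^{iz|D|}f\|_{L^p(\mathbb R^d)}\lesssim\||D|^{1/2}f\|_{L^2(\mathbb R^{d-1})},\qquad p=\frac{2d}{d-2}.$$

Integrate this over the cones $\tau=\pm|\xi|+w$ with $|w|\le Ct$, and use the Cauchy–Schwarz inequality. We obtain $\|g\|_p\lesssim(t\lambda)^{1/2}\|g\|_2$ on $L^2_{A_{\lambda,t}}$. Since $1/2-1/p=1/d$, testing on an inscribed ellipsoid gives $\gamma(P)\le d/2$. The same inequality then gives Property (B).

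**Schrödinger and Airy.** Up to signs and a constant factor, $P=\tau-\xi^k$ with $k=2$ or $k=3$. For fixed $t$, the condition $d_P\le t$ implies $|\tau-\xi^k|\lesssim(1+|\xi|)^{k-1}$. Hence $\{d_P\le t\}$ lies between two neighbourhoods of fixed width of the real curve $\tau=\xi^k$. At infinity, this curve satisfies $|d^2\xi/d\tau^2|\asymp|\tau|^{1/k-2}$. The longest segments in $A_{\lambda,t}$ therefore have length $\asymp\lambda^{1-1/(2k)}$, while inscribed ellipses have bounded width. Thus $\gamma(P)=1-1/(2k)$, and Theorem 3.2 gives Property (B). This proves Proposition 4.1. ∎

**Proof of Proposition 4.2.** Fix a large $R$. Let $\zeta_k=R(|k|,k)$ for $k\in\mathbb Z^{d-1}$ with $|k|\le\lambda$. Every $v=\sum_kc_ke^{i\zeta_k\cdot x}$ solves the wave equation.

For a fixed smooth cutoff $\chi\ge0$, the Gram matrix of these exponentials in $L^2(\chi\,dx)$ has diagonal entries $\int\chi$. Its off-diagonal absolute row sums are $\lesssim\sum_{k\ne0}(R|k|)^{-d}\lesssim R^{-d}$. Use one cutoff supported in $\Omega'$ and one equal to one on $\Omega$. For large $R$, this gives

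$$\|v\|_{L^2(\Omega')}^2\gtrsim\sum_k|c_k|^2,\qquad\|v\|_{W^{s,2}(\Omega)}^2\lesssim\lambda^{2s}\sum_k|c_k|^2 .$$

Take $\lambda=Cm^{1/(d-1)}$, so that there are more than $m$ frequencies. Some non-zero $v$ then vanishes at all the given points. Rescaling it proves the claim. ∎

## B Limitations

For general operators in five or more variables we prove only the lower bound. The matching upper bound would follow from Theorem 3.2 in those dimensions, which we leave open.

Optimality is proved for linear laws and concerns the exponent of $m$ at bounded complexity. We do not claim that the dependence on a large KL divergence is optimal. The constants are not explicit, so the results give rates and not numerical certificates. With noisy observations, the empirical risk includes the noise and limits the accuracy that can be certified.

An envelope is still assumed, although its effect is smaller. The certified region must stay away from the boundary, since no boundary condition is used. Variable principal coefficients and the Navier–Stokes equations are not covered.

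## C Related works

**Generalisation of PIML.** Doumèche et al. (2024), Koshizuka and Sato (2025), Scampicchio et al. (2025), Doumèche (2026) and Gogolashvili (2026) study how a PDE changes the rate at which a target can be estimated. We study the rate at which a given predictor can be certified, which Proposition 4.2 shows can differ from the uniform rate. The general distinction between verification and learning is developed by Goldwasser et al. (2021). Mukherjee et al. (2026) certify neural solvers through stability estimates, using initial and boundary data. For heat equations with known boundary conditions, observability from measurable sets (Apraiz et al., 2014; Wang and Zhang, 2026) gives a related form of non-concentration.

**PAC-Bayesian analysis.** Our starting point is Nguyen et al. (2026), who build on the input-gradient bounds of Gat et al. (2022) and Casado et al. (2024). The statistical part of our proof combines a standard change of measure with the observation that lower tails of non-negative losses need few assumptions. That observation underlies the work of Mendelson (2015) and Oliveira (2016).

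**Fourier restriction.** The concentrated solutions in Theorem 3.6 are exact versions of Knapp's examples. Testing curvature on convex sets is an idea of D. Oberlin, developed by Gressman (2019). Ikromov and Müller (2016) obtained sharp $L^2$ restriction estimates for analytic surfaces of finite type in $\mathbb R^3$. Li and Yang (2021) and Guth, Maldague and Oh (2024) decoupled general smooth surfaces into flat pieces. Our proof uses the latter theorem and the Stein–Tomas method. Its additional ingredients are the match between dispersive decay and inscribed ellipsoids at generic points, however degenerate the Hessian, and the induction on volume that makes the estimate uniform over semialgebraic sets.
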